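# Optimal dimension-free trade-offs between descent steps and null steps in deterministic partial bundle methods

Claude

*Autonomous unpublished manuscript*

**Abstract** In a partial bundle method for linearly constrained convex minimax problems, a null step needs one component function that violates the descent test, whereas a descent step needs all the components. We ask how many tests are necessary when at most $s$ descent steps are allowed. For deterministic methods and $M$-Lipschitz components, in the worst case over the dimension and the number of components, we determine the answer up to absolute constants. Suppose that the initial objective gap has a known bound $\Delta\ge e^4\epsilon$ and that $\eta\le M/200$. Then the usual approximate optimality condition, with subgradient tolerance $\eta$ and error tolerance $\epsilon$, takes $\Theta(s^2(\Delta/\epsilon)^{2/s}M^2/\eta^2)$ tests for $1\le s\le\ln(\Delta/\epsilon)$. Suppose instead that a minimizer lies within a known distance $R$ and that $\epsilon\le MR/17$. Then objective accuracy $\epsilon$ takes $\Theta((MR/\epsilon)^{2/(1-3^{-s})})$ tests. To attain the optimal order of tests, the first task therefore needs a logarithmic number of descent steps, and the second a doubly logarithmic number.

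**Keywords** Minimax problems, Bundle method, Partial cutting-planes model, Descent steps, Oracle complexity

**Mathematics subject classifications** 90C25, 90C47, 90C60

## 1. Introduction

This paper concerns the problem

$$\min_{x\in X}\ f(x)=\max\{f_j(x),\ j\in J\},\qquad X=\{x\in\mathbb R^n: Ax\le b\},\tag{1}$$

where $J=\{1,\dots,m\}$ and the component functions $f_j:\mathbb R^n\to\mathbb R$ are convex and $M$-Lipschitz. The optimal value is denoted by $f^*$.

Evaluating $f$ is expensive when $m$ is large. In Lagrangian relaxation, for example, the components correspond to the solutions of a combinatorial problem. A heuristic may quickly find a component that exceeds a given target, while showing that none does may require solving that problem.

Gaudioso et al. [6] exploited this asymmetry through a partial cutting-planes model, in which a null step uses any component that violates the descent test. Tang, Chen and Jian [16] extended the method to problem (1) and simplified the test. Their algorithm stops at a point $x\in X$ satisfying

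$$f(x)\le f(y)+\eta\|y-x\|+\epsilon,\qquad\forall y\in X.\tag{2}$$

For small $\epsilon$, their convergence proof bounds the number of descent steps by a multiple of $M^2(f(x^0)-f^*)/(\epsilon\eta^2)$, where $x^0$ is the starting point. Descent steps are the steps at which the partial model saves nothing. It is therefore natural to ask how few of them suffice, and how many null steps must be paid for each one avoided.

Kiwiel [9] placed the method of [6] in a framework of partially inexact oracles, and de Oliveira and Sagastizábal [14] developed level methods for oracles with on-demand accuracy. Complexity bounds for proximal bundle methods with exact oracles are given in [5, 8, 12]. Level methods such as [2] work in logarithmically many phases, and the lazy conditional gradient method of Braun et al. [3] similarly needs only logarithmically many exact subproblem solutions. Near-stationarity of convex functions was studied by Allen-Zhu [1] and by Davis and Drusvyatskiy [4], whose bounds contain a cubed logarithm, and by Kornowski and Shamir [10]. These works do not determine the complexity of (1) under a budget of descent steps.

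Our results, for deterministic methods and unrestricted $n$ and $m$, are as follows.

(i) Given $\Delta\ge f(x^0)-f^*$ with $\Delta>\epsilon$, and $\eta\le M$, a proximal partial bundle method attains (2) with at most $s$ descent steps and $16s^2(\Delta/\epsilon)^{2/s}M^2/\eta^2$ null steps. Its trial points are feasible, the objective decreases along its stability centers, and two cuts suffice.

(ii) If $\eta\le M/200$ and $\Delta\ge e^4\epsilon$, this bound is optimal up to an absolute constant for every $s\le\ln(\Delta/\epsilon)$. Larger budgets do not improve the order.

(iii) Given a bound $R$ on the distance from $x^0$ to a minimizer, and $\epsilon\le MR/17$, the optimal number of tests for attaining $f(x)-f^*\le\epsilon$ has order $(MR/\epsilon)^{2/(1-3^{-s})}$, uniformly in $s$.

(iv) The lower bounds hold for every choice of trial points, descent targets and index selection rule.

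Section 2 describes the model of computation. Section 3 presents two algorithms, and Section 4 bounds their complexity. Section 5 proves the lower bounds, Section 6 states the resulting trade-offs, and Section 7 concludes. Throughout, $\|\cdot\|$ is the Euclidean norm, and the gradient of an affine function is called its slope.

## 2. Preliminaries

### 2.1. Descent tests and partial methods

A *test* $(y,\gamma)$ consists of a trial point $y\in X$ and a target $\gamma\in\mathbb R\cup\{+\infty\}$. The components are evaluated at $y$ one after another, in an order that the method may choose adaptively. Each evaluation returns the value and an arbitrary subgradient.

The test *fails*, and ends, as soon as an index $h$ with $f_h(y)>\gamma$ is found. It then supplies the *cut*

$$\ell(\cdot)=f_h(y)+\langle g_h,\cdot-y\rangle\le f(\cdot),\qquad g_h\in\partial f_h(y).$$

If there is no such index, the test *passes* and $f(y)$ is known. This is the procedure in Steps 4 and 5 of [16, Algorithm 1], with an arbitrary target. We count every failed test as a null step and every passed test as a descent step.

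A *partial method* is any deterministic procedure that evaluates all components at a given $x^0\in X$, performs a sequence of tests, and returns a point of $X$. The initial evaluation is not counted, and the returned point need not have been tested. The method knows $n,m,X,M$ and the data of one of the following tasks.

**Task S (stopping criterion).** Given $\eta,\epsilon>0$ and $\Delta\ge f(x^0)-f^*$, return a point satisfying (2).

**Task V (objective value).** Given $\epsilon>0$ and $R$ such that some minimizer $x^*$ satisfies $\|x^*-x^0\|\le R$, return a point $x$ with $f(x)-f^*\le\epsilon$.

For an integer $s\ge1$, let $N_S(s)$ be the least $N$ such that some partial method solves Task S on every instance, for all $n$ and $m$, with at most $N$ tests of which at most $s$ pass. Define $N_V(s)$ in the same way.

### 2.2. Proximal steps and aggregation

A *bundle* $\mathcal B$ is a finite set of affine functions that minorize $f$ on $X$ and have slopes of norm at most $M$. For a nonempty bundle, a center $z\in X$ and $t>0$, put $\check f=\max_{\ell\in\mathcal B}\ell$ and consider the quadratic programming (QP) subproblem

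$$w=\min_{x\in X}\Big\{\check f(x)+\frac1{2t}\|x-z\|^2\Big\}.\tag{3}$$

Its solution $y$ defines the aggregate subgradient and the aggregate linearization [7]:

$$g=(z-y)/t,\qquad \bar\ell(\cdot)=\check f(y)+\langle g,\cdot-y\rangle.\tag{4}$$

The following estimates are standard; compare [5, 8] and [16, Lemma 5].

**Lemma 1**

(i) We have $\bar\ell\le f$ on $X$, $\|g\|\le M$, and $w=\bar\ell(z)-\frac t2\|g\|^2$.

(ii) Suppose that a new bundle contains $\bar\ell$ and a cut $\ell$ with $\ell(y)\ge\bar\ell(y)+\delta$, where $0<\delta\le4tM^2$. Then the new value of (3), for the same $z$ and $t$, is at least $w+\delta^2/(8tM^2)$.

*Proof*

(i) The optimality condition of (3) gives $\bar\ell\le\check f\le f$ on $X$. At $z$ this yields $t\|g\|^2\le\check f(z)-\check f(y)\le Mt\|g\|$. The formula for $w$ follows from (4).

(ii) For all $x$ we have $\bar\ell(x)+\|x-z\|^2/(2t)=w+\|x-y\|^2/(2t)$. For $\lambda\in[0,1]$, the new model is at least $\bar\ell+\lambda(\ell-\bar\ell)$, and the slope of $\ell-\bar\ell$ has norm at most $2M$. Minimizing over $\mathbb R^n$ shows that the new value is at least $w+\lambda\delta-2\lambda^2tM^2$. Take $\lambda=\delta/(4tM^2)$. $\square$

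## 3. The algorithms

Both algorithms work in at most $s$ stages, and a passed test ends a stage. The first one solves Task S.

**Algorithm 1**

**Step 0. Initialization.** For $0\le i\le s$ put $\delta_i=\Delta(\epsilon/\Delta)^{i/s}$, and for $1\le i\le s$ put $t_i=2s\delta_{i-1}/\eta^2$. Set $z=x^0$ and $i=1$. Let $\mathcal B$ consist of the constant function $f(x^0)-\Delta$.

**Step 1. Trial point.** Solve (3) with $t=t_i$ to obtain $y$, $g$ and $\bar\ell$.

**Step 2. Error check.** If $f(z)-\bar\ell(z)\le\delta_i$, go to Step 4.

**Step 3. Descent test.** Perform the test $(y,\bar\ell(y)+\delta_i)$. If it fails, choose a bundle containing $\bar\ell$ and the new cut, and return to Step 1. If it passes, set $z:=y$.

**Step 4. Stage update.** If $i=s$, return $z$. Otherwise choose a bundle containing $\bar\ell$, set $i:=i+1$, and return to Step 1.

For Task V we use the exponents

$$p_s=\frac2{1-3^{-s}},\qquad q_i=\frac{1-3^{-i}}{1-3^{-s}}\quad(0\le i\le s).$$

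They satisfy $q_0=0$, $q_s=1$ and

$$3q_i-q_{i-1}=p_s,\qquad q_i-q_{i-1}\ge p_s-2\qquad(1\le i\le s).\tag{5}$$

**Algorithm 2**

**Step 0. Initialization.** Put $e_i=\min\{1,\,2^{s-i}(\epsilon/(MR))^{q_i}\}$ and $\delta_i=MRe_i/2$ for $0\le i\le s$. Set $L=f(x^0)-MR$ and $\mathcal B=\emptyset$. Let $i$ be the first index with $e_i<1$.

**Step 1. Lower bound update.** Let $Y=\{x\in X:\ell(x)\le L+\delta_i,\ \ell\in\mathcal B\}$. If $Y$ has no point within distance $R$ of $x^0$, set $L:=L+\delta_i$ and repeat this step.

**Step 2. Descent test.** Let $y$ be the projection of $x^0$ onto $Y$, and perform the test $(y,L+2\delta_i)$. If it fails, add the cut to $\mathcal B$ and return to Step 1.

**Step 3. Stage update.** If $i=s$, return $y$. Otherwise set $i:=i+1$ and return to Step 1.

**Remark 1**

(1) Algorithm 1 uses an absolute tolerance in the descent test, as in [6]. It does not need $M$. By Step 2, a passed test gives
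$$f(y)\le\bar\ell(z)-t_i\|g\|^2+\delta_i<f(z).$$

(2) In [16], a small aggregate subgradient with a large error causes the bundle to be discarded. Algorithm 1 starts from such a state, with slope zero and error $\Delta$, and always keeps the aggregate. This makes the estimates for its stages telescope.

(3) Algorithm 2 is a level method [11] with a fixed projection center, as in [2]. Raising the target in small increments to save expensive outcomes is the idea of the egg-dropping puzzle. Schedules similar to $q_i$ occur in batched bandit problems [15].

## 4. Upper complexity bounds

**Theorem 1**

If $0<\eta\le M$ and $0<\epsilon<\Delta$, then Algorithm 1 solves Task S with at most $s$ descent steps and at most $16s^2(\Delta/\epsilon)^{2/s}M^2/\eta^2$ null steps.

*Proof*

Since $\delta_i\le4t_iM^2$, each null step of stage $i$ increases the value of (3) by at least $\delta_i^2/(8t_iM^2)$. That value never exceeds $f(z)$, so the stage is finite. Let $n_i$ be its number of null steps and $g^i$ its last aggregate subgradient, and put $g^0=0$.

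By Steps 2 and 3, stage $i$ ends with $f(z)-\bar\ell(z)\le\delta_i$ at the possibly updated center. Hence it starts with a function in the bundle whose slope is $g^{i-1}$ and whose value at the center $z$ is at least $f(z)-\delta_{i-1}$. The first value of (3) in the stage is therefore at least
$$f(z)-\delta_{i-1}-\tfrac12t_i\|g^{i-1}\|^2.$$
By Lemma 1(i), the last value is at most $f(z)-\frac12t_i\|g^i\|^2$. Subtracting and dividing by $t_i$ gives

$$\frac{n_i\,\eta^4}{32s^2(\Delta/\epsilon)^{2/s}M^2}+\frac12\|g^i\|^2\le\frac12\|g^{i-1}\|^2+\frac{\eta^2}{2s}.$$

Summing over $i$ proves both the bound on $\sum_in_i$ and $\|g^s\|\le\eta$. Since the last aggregate minorizes $f$ on $X$ and $\delta_s=\epsilon$, the returned point satisfies (2). $\square$

**Theorem 2**

If $0<\epsilon<MR$, then Algorithm 2 solves Task V with at most $40(MR/\epsilon)^{p_s}$ tests, of which at most $s$ pass.

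*Proof*

If $f^*\le L+\delta_i$, then $x^*\in Y$. Hence $L\le f^*$ throughout. A passed test gives $f(y)\le L+2\delta_i$, so the returned point has error at most $2\delta_s=\epsilon$.

Stage $i$ starts with $f^*\le L+2\delta_{i-1}$. For the first stage executed, this holds because $e_{i-1}=1$. Thus $L$ takes at most $1+2e_{i-1}/e_i$ values during the stage.

Let $y,y^+$ be consecutive trial points with the same $i$ and $L$, and let $\ell$ be the cut found at $y$. Then $M\|y^+-y\|\ge\ell(y)-\ell(y^+)>\delta_i$. The projection inequality gives

$$\|y^+-x^0\|^2\ge\|y-x^0\|^2+\delta_i^2/M^2.$$

So each value of $L$ accounts for at most $1+4/e_i^2$ tests. By (5), the number of tests in stage $i$ is at most

$$15\,e_{i-1}/e_i^3\le30\cdot4^{i-s}(MR/\epsilon)^{p_s}.$$

Summing over $i$ completes the proof. $\square$

## 5. Lower complexity bounds

### 5.1. A resisting oracle

We follow the resisting oracle technique of Nemirovski and Yudin [13]. Fix a partial method and integers $s\ge1$ and $N\ge0$. Take $X=\mathbb R^n$, $n=2N+4$, $m=N+1$ and $x^0=0$. We regard the initial evaluation as a passed test with $y^0=0$ and $\gamma_0=+\infty$.

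We run the method until it returns a point, passes $s+1$ counted tests, or requests test $N+1$. We then exhibit an admissible instance consistent with the run. In the last two cases the method has exceeded a budget. To prove that $N$ tests are insufficient, it remains to show that in the first case the returned point is wrong.

When test $(y^k,\gamma_k)$ is announced, we choose a convex $M$-Lipschitz function $\varphi_k$, with $\varphi_0\le\varphi_1\le\cdots$. The next lemma shows that the index selection rule gives the method no advantage.

**Lemma 2**

The tests can be answered so that test $k$ passes exactly when $\varphi_k(y^k)\le\gamma_k$, and so that the following holds. Let $f$ be convex and $M$-Lipschitz, with $f\ge\varphi_k$ for all $k$ and $f(y^k)=\varphi_k(y^k)$ for every passed test. Then $f$ is the objective of an instance consistent with all the answers.

*Proof*

Initially all indices are unassigned. In test $k$, an assigned index answers according to its function, and an unassigned index answers according to $\varphi_k$. If an unassigned index violates the target, it is assigned the function $\varphi_k$.

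Each failed test assigns at most one index, so an unassigned index always remains. All functions assigned so far are at most $\varphi_k$. This proves the criterion for passing.

At the end, assign $f$ to the remaining indices. The maximum of the components is then $f$. An index that answered test $k$ and stayed unassigned did so in a passed test. Its eventual function lies between $\varphi_k$ and $f$. It therefore agrees with $\varphi_k$ at $y^k$ and admits the reported subgradient. $\square$

A unit vector is called *fresh* if it is orthogonal to all earlier fresh vectors and to all points announced so far, including the returned point if there is one. We use at most $N+2$ fresh vectors, so the dimension suffices.

### 5.2. The objective value

**Theorem 3**

If $0<\epsilon\le MR/17$, then $N_V(s)>(MR/(17\epsilon))^{p_s}$ for every $s\ge1$.

*Proof*

Rescale so that $M=R=1$, and put $E=1/(17\epsilon)\ge1$ and $N=\lfloor E^{p_s}\rfloor$. We use

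$$\varphi_k=\max_{0\le l\le k}\{c_l+\langle u_l,\cdot\rangle\},$$

where each $u_l$ is fresh and $c_0=0$. We call $c_l$ the height of the piece. The objective $f$ will be the maximum of these pieces, a constant $L$ and, if a point $\hat x$ is returned, one last piece with a fresh slope.

The point $-\sum_l(c_l-L)_+u_l$, with the sum over all pieces, is a minimizer of $f$ with value $L$. The instance is therefore admissible if

$$\sum_l(c_l-L)_+^2\le1.\tag{6}$$

Suppose first that $E^{p_s-2}<4$. Take all heights equal to $0$ and $L=-1/(16E)$. Lemma 2 applies, and (6) holds because $N+2\le6E^2$. A returned point has error at least $1/(16E)>\epsilon$.

Now suppose that $E^{p_s-2}\ge4$, and put $d_i=2^{i-s-3}E^{-q_i}$ for $0\le i\le s$. By (5),

$$d_0\le\frac1{16},\qquad d_s=\frac1{8E},\qquad d_i\le\frac{d_{i-1}}2,\qquad\frac{d_i^3}{d_{i-1}}=\frac{4^{i-s}}{32}E^{-p_s}.$$

Set $H_0=0$. If $i$ counted tests have passed before test $k\ge1$, choose

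$$c_k=H_i-d_i+\frac{kd_i}{2N}\in[H_i-d_i,\ H_i-d_i/2].$$

If this test passes, set $H_{i+1}=c_k$.

When the run ends, let $k$ be the number of tests performed, and let $i$ be the smaller of $s$ and the number passed. Put $L=H_i-d_i+kd_i/(2N)$, and give the last piece, if there is one, the height $H_i$. The height of a passed test is at least $L$ and at least every later height. Hence Lemma 2 applies.

To check (6), note that $L\ge H_j-2d_j$ for $0\le j\le i$. Tests after the $i$-th pass have heights at most $L$. For $1\le j\le i$, the tests after pass $j-1$, up to and including pass $j$, have heights at most $H_j$, spaced $d_{j-1}/(2N)$ apart. At most $1+4Nd_j/d_{j-1}$ of them exceed $L$, and each contributes at most $4d_j^2$. Including the first and last pieces, the sum in (6) is at most

$$d_i^2+4\sum_{j=0}^id_j^2+16N\sum_{j=1}^i\frac{d_j^3}{d_{j-1}}\le7d_0^2+\frac23<1.$$

Finally, a returned point satisfies $f(\hat x)-f^*\ge H_i-L\ge d_s/2>\epsilon$. $\square$

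### 5.3. A potential for the stopping criterion

For Task S we use a potential that measures how close a point is to satisfying (2), for all proximal parameters at once.

Fix $\mu>0$, and let $\varphi\ge0$ be a maximum of finitely many affine functions. For $\tau>0$, consider the Moreau envelope

$$\varphi^\tau(x)=\min_y\Big\{\varphi(y)+\frac{\mu\tau}2\|y-x\|^2\Big\}.$$

Denote its minimizer by $y_\tau$. Recall that $\varphi^\tau$ is convex, that its gradient at $x$ is $g_\tau=\mu\tau(x-y_\tau)\in\partial\varphi(y_\tau)$, and that these quantities are continuous in $\tau$. For $v\ge\varphi(x)$ and $T,\zeta>0$, define

$$Q(\tau)=Q(\tau;x,v)=\tau\big(v-\varphi^\tau(x)\big),\qquad\Phi_T(x,v)=\frac1T\int_0^Te^{-Q(\tau)}\,d\tau,$$

$$C_T(x)=\min\{v\ge\varphi(x):\Phi_T(x,v)\le\zeta\}.$$

The minimum exists because $\Phi_T$ is continuous in $v$ and tends to $0$ as $v\to\infty$. We call $C_T$ the *ceiling*. The resisting oracle will place its new pieces below it.

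**Lemma 3**

The function $Q$ is nondecreasing, and $\|g_\tau\|^2/(2\mu)\le Q(\tau)\le\tau v$. For $\rho\ge1$,

$$\Phi_{\rho T}\le\Phi_T,\qquad C_{\rho T}-\varphi\le(C_T-\varphi)/\rho.$$

*Proof*

The substitution $y=x+d/\tau$ gives $Q(\tau)=\tau(v-\varphi(x))+Q_0(\tau)$, where

$$Q_0(\tau)=\max_d\Big\{\tau\big(\varphi(x)-\varphi(x+d/\tau)\big)-\frac\mu2\|d\|^2\Big\}.$$

By convexity of $\varphi$, the function $Q_0$ is nondecreasing. Hence so is $Q$, and $\Phi_{\rho T}\le\Phi_T$. The subgradient inequality at $y_\tau$ gives $\varphi(x)\ge\varphi^\tau(x)+\|g_\tau\|^2/(2\mu\tau)$. Together with $\varphi^\tau\ge0$, this proves the bounds on $Q$.

For $\beta\ge0$, the inequality $Q_0(\rho\tau)\ge Q_0(\tau)$ yields
$$\Phi_{\rho T}(x,\varphi(x)+\beta/\rho)\le\Phi_T(x,\varphi(x)+\beta).$$
Take $\beta=C_T(x)-\varphi(x)$. $\square$

**Lemma 4**

If $C_T(x)>\varphi(x)$, then there is an affine function $h\le C_T$ with $h(x)=C_T(x)$. Its slope $\bar g$ lies in the convex hull of the slopes of $\varphi$ and satisfies $\|\bar g\|^2\le4\mu\ln(1/\zeta)$.

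*Proof*

Let $v=C_T(x)$, so that $\Phi_T(x,v)=\zeta$. Let $\mathbb E$ denote the average over $(0,T]$ with density proportional to $\tau e^{-Q(\tau)}$, and put $\bar g=\mathbb Eg_\tau$.

Take any $x'$ and put $v'=C_T(x')$. Convexity of the exponential and of $\varphi^\tau$ gives

$$0\ge\Phi_T(x',v')-\Phi_T(x,v)\ge\frac1T\int_0^T\tau e^{-Q(\tau)}\big(v+\langle g_\tau,x'-x\rangle-v'\big)\,d\tau.$$

Thus $h=v+\langle\bar g,\cdot-x\rangle$ minorizes $C_T$.

Let $G(\tau)=\int_0^\tau e^{-Q}\le\tau$. Then $\int_0^T\tau e^{-Q}\,d\tau\ge\int_0^TGG'=(\zeta T)^2/2$, so $\mathbb Ee^Q\le\zeta^{-2}$. By Lemma 3 and Jensen's inequality, $\|\bar g\|^2\le2\mu\,\mathbb EQ\le4\mu\ln(1/\zeta)$. $\square$

The main estimate says that the ceiling is close to $\varphi$ at the proximal points of any point with small potential. For a pair $(x,v)$ and $\sigma>0$, put

$$P(\sigma)=\sup_{0<r\le1}\Big\{Q(\sigma)-Q(r\sigma)+\frac32\ln r\Big\}\in[0,Q(\sigma)].$$

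**Lemma 5**

Suppose that $v\ge\varphi(x)$ and $\Phi_T(x,v)\le\zeta$. Then

(i) $\displaystyle\frac1T\int_0^Te^{P(\sigma)-Q(\sigma)}\,d\sigma\le3\zeta$;

(ii) $C_T(y_\sigma)-\varphi(y_\sigma)\le12(P(\sigma)+5)/\sigma$ for $0<\sigma\le T$.

*Proof*

(i) Since $Q$ is nondecreasing,

$$e^{P(\sigma)-Q(\sigma)}=\sup_{0<\tau\le\sigma}(\tau/\sigma)^{3/2}e^{-Q(\tau)}\le\frac32\sigma^{-3/2}\int_0^\sigma\xi^{1/2}e^{-Q(\xi)}\,d\xi.$$

Integrate over $\sigma$, exchange the integrals, and use $\int_\xi^\infty\sigma^{-3/2}d\sigma=2\xi^{-1/2}$.

(ii) Replace $\varphi$ by $\sigma\varphi(x+\cdot/(\sigma\sqrt\mu))$, $v$ by $\sigma v$, and $T$ by $T/\sigma$. We may then assume that $x=0$, $\sigma=\mu=1$ and $T\ge1$. Write $P=P(1)$ and $W=12(P+5)$. For $0<r\le1$, put

$$D(r)=Q(1)-Q(r)\in\Big[0,\ P+\frac32\ln\frac1r\Big].\tag{7}$$

Let $S(\lambda)=Q(\lambda;y_1,\varphi(y_1))$. It suffices to prove

$$\int_0^\infty e^{-\lambda W-S(\lambda)}\,d\lambda\le\int_0^1e^{-Q(r)}\,dr,\tag{8}$$

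because the right side is at most $T\zeta$, and hence (8) implies $\Phi_T(y_1,\varphi(y_1)+W)\le\zeta$.

We first compare $S$ with $Q$. Since $-y_1\in\partial\varphi(y_1)$, the number $\alpha=v-\varphi(y_1)-\|y_1\|^2$ is nonnegative, and $\varphi(y_r)\ge\varphi(y_1)-\langle y_1,y_r-y_1\rangle$. Also $Q(1)=\alpha+\frac12\|y_1\|^2$. Therefore

$$Q(r)\le r\alpha+r\langle y_1,y_r\rangle-\frac{r^2}2\|y_r\|^2\le Q(1)-\frac12\|y_1-ry_r\|^2.\tag{9}$$

For $\lambda>0$, take $r=\lambda/(1+\lambda)$, and use $y_r$ as a candidate in the minimum defining $\varphi^\lambda(y_1)$. Substituting $\varphi(y_\tau)=v-Q(\tau)/\tau-\frac\tau2\|y_\tau\|^2$ for $\tau=1$ and $\tau=r$, and then using (9), we obtain

$$\begin{aligned}S(\lambda)&\ge\lambda\big(\varphi(y_1)-\varphi(y_r)\big)-\frac{\lambda^2}2\|y_r-y_1\|^2\\&=Q(r)-\lambda D(r)-\frac{\lambda(1+\lambda)}2\|y_1-ry_r\|^2\\&\ge Q(r)-\lambda(2+\lambda)D(r).\end{aligned}\tag{10}$$

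Consider $0<\lambda\le1$, that is, $0<r\le1/2$. Here $\lambda\le2r$ and $d\lambda=(1+\lambda)^2dr\le e^{2\lambda}dr$. By (10),

$$\int_0^1e^{-\lambda W-S(\lambda)}\,d\lambda\le\int_0^{1/2}e^{-Q(r)}e^{\lambda(3D(r)+2-W)}\,dr.$$

Put $r_0=e^{-2P-12}$. By (7), $3D(r)+2-W\le\frac92\ln(r_0/r)$. The second exponential is thus at most $1$ for $r\ge r_0$. For $r<r_0$ its exponent is at most $9r\ln(r_0/r)\le1$, so it is at most $1+18r\ln(r_0/r)$. Moreover, (7) gives $e^{-Q(r)}\le e^{P-Q(1)}r^{-3/2}$, and $\int_0^{r_0}r^{-1/2}\ln(r_0/r)\,dr=4\sqrt{r_0}$. Consequently,

$$\int_0^1e^{-\lambda W-S(\lambda)}\,d\lambda\le\int_0^{1/2}e^{-Q(r)}\,dr+72e^{-6}e^{-Q(1)}.$$

For $\lambda\ge1$, monotonicity and (10) give $S(\lambda)\ge S(1)\ge Q(1)-4D(1/2)\ge Q(1)-W$. This range contributes at most $e^{-Q(1)}/W\le e^{-Q(1)}/60$.

Since $72e^{-6}+1/60<1/2$ and $\int_{1/2}^1e^{-Q}\ge\frac12e^{-Q(1)}$, inequality (8) follows. $\square$

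We can now bound the effect of one new piece. Lowering the ceiling by a factor $\rho$ slows the growth of the potential by a factor $\rho^2$.

**Lemma 6**

Let $B\ge4$, $\mu B\le10^{-4}$, $\zeta\ge e^{-B}$ and $\rho\ge1$. Suppose that $v\ge\varphi(x)$ and $\Phi_T(x,v)\le\zeta$. Let $h\le C_{\rho T}$ be affine, and let $u$ be a unit vector orthogonal to $x$ and to the slopes of $\varphi$ and $h$. Then $\varphi^+=\max\{\varphi,h+\langle u,\cdot\rangle\}$ and its potential $\Phi_T^+$ satisfy

$$\varphi^+(x)\le v,\qquad\Phi^+_T(x,v)\le\zeta\exp(10^4\mu/\rho^2).$$

*Proof*

The first claim follows from $h(x)\le C_{\rho T}(x)\le C_T(x)\le v$.

Fix $\sigma\le T$ and put $\beta=12(P(\sigma)+5)/(\rho\sigma)$. Lemmas 3 and 5(ii) give $h(y_\sigma)\le\varphi(y_\sigma)+\beta$. Since $u$ is orthogonal to $x$ and $g_\sigma$, it is orthogonal to $y_\sigma$. Hence $\varphi^+(y_\sigma-\beta u)=\varphi(y_\sigma)$, and $\|y_\sigma-\beta u-x\|^2=\|y_\sigma-x\|^2+\beta^2$. Using this point in the envelope of $\varphi^+$, we find

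$$Q^+(\sigma)\ge Q(\sigma)-\kappa(P(\sigma)+5)^2,\qquad\kappa=72\mu/\rho^2\le\frac1{100B}.$$

Define $\Lambda>0$ by $\kappa(\Lambda+5)=1/10$. Where $Q\le\Lambda$, we have $P\le\Lambda$ and thus $\kappa(P+5)^2\le(P+5)/10$. On this set,

$$e^{Q-Q^+}\le1+\kappa(P+5)^2e^{(P+5)/10}\le1+42\kappa e^P.$$

By Lemma 5(i), this set contributes at most $(1+126\kappa)\zeta$ to $\Phi_T^+$.

If $Q(T)>\Lambda$, choose $\sigma_0<T$ with $Q(\sigma_0)=\Lambda$. This is possible because $Q$ is continuous and $Q(0+)=0$. The function $Q^+$ is also nondecreasing, so wherever $Q>\Lambda$ we have

$$Q^+\ge Q^+(\sigma_0)\ge\Lambda-\frac{\Lambda+5}{10}=\frac{0.09}\kappa-5\ge B+\ln\frac1\kappa.$$

The last step uses $1/\kappa\ge100B\ge400$. This set contributes at most $\kappa e^{-B}\le\kappa\zeta$. The result follows from $127\cdot72<10^4$. $\square$

### 5.4. The stopping criterion

**Theorem 4**

Let $0<\eta\le M/200$, $K=\ln(\Delta/\epsilon)\ge4$, $s\ge1$ and $\bar s=\min\{s,\lfloor K\rfloor\}$. Then

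$$N_S(s)\ge6\cdot10^{-9}\,\bar s^2(\Delta/\epsilon)^{2/\bar s}M^2/\eta^2.$$

*Proof*

Rescale the variable so that $M=2$. The ratio $M/\eta$ is unchanged, and now $\eta\le1/100$. Put

$$B=\min\{K,4s\},\qquad\rho=e^{(K-B)/s},\qquad\mu=\frac{\eta^2}B,\qquad N=\Big\lfloor\frac{B^2\rho^2}{2\cdot10^5\eta^2}\Big\rfloor.$$

Then $B\ge4$ and $\mu B\le10^{-4}$.

The oracle keeps a state $(\varphi,T,\zeta)$, starting from $\varphi\equiv0$, $T=e^B/\Delta$ and $\zeta=e^{-B}$. It processes $x^0$ and the returned point with $\theta=1$, and each trial point with $\theta=\rho$. A point $y$ is processed as follows.

(a) Put $v=C_{\theta T}(y)$. If $v>\varphi(y)$, take the affine function $h$ given by Lemma 4 for $C_{\theta T}$ at $y$, take a fresh $u$, and replace $\varphi$ by $\max\{\varphi,h+\langle u,\cdot\rangle\}$. In either case we now have $\varphi(y)=v$. A test at $y$ is answered with this $\varphi$, as in Lemma 2.

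(b) Call $y$ *accepted* if it is $x^0$, the returned point, or the point of a passed test. If $y$ is accepted, multiply $T$ by $\theta$ and $\zeta$ by $\exp(10^4\mu)$. Otherwise multiply $\zeta$ by $\exp(10^4\mu/\rho^2)$.

All slopes lie in the span of the fresh vectors chosen so far. By Lemma 4, their squared norms are at most $1+4\mu B\le M^2$.

We claim that the value of $\varphi$ at an accepted point $x$ never changes afterwards, and that

$$\Phi_T(x,\varphi(x))\le\zeta\tag{11}$$

holds in every subsequent state. For a previously accepted point, this follows from Lemma 6 with the factor $\theta$ and from $\Phi_{\theta T}\le\Phi_T$. For a newly accepted point $y$, we have $\Phi_{\theta T}(y,v)\le\zeta$ before the update, and we apply Lemma 6 with $\theta T$ in place of $T$ and with the factor $1$. If no piece is added, Lemma 6 is not needed.

Let $f$ be the final $\varphi$. By the claim and Lemma 2, it is the objective of a consistent instance. In the initial state $\Phi_T(0,\Delta)\le1/(T\Delta)=\zeta$, so $f(0)\le\Delta$. As $f\ge0$, the instance is admissible.

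Suppose that the method returns $\hat x$ after at most $N$ tests, of which at most $s$ pass. Then $T\le\rho^se^B/\Delta=1/\epsilon$ in the final state. We bound the final $\zeta$ using $10^4\mu\le1/B$.

- The points $x^0$ and $\hat x$ add at most $2/B\le1/2$ to $\ln\zeta$.
- Charging $10^4\mu/\rho^2$ to every test adds at most $B/20$.
- Passed tests cost more than this only if $\rho>1$. In that case $B=4s$, and they add at most $s/B=1/4$.

Since $B\ge4$, we obtain

$$\ln\zeta\le-\frac{19}{20}B+\frac34<-\frac B2-1.\tag{12}$$

If $\hat x$ satisfied (2), we would have $f^\tau(\hat x)\ge f(\hat x)-\epsilon-\eta^2/(2\mu\tau)$. For $\tau\le T$ this gives $Q(\tau;\hat x,f(\hat x))\le1+B/2$, contradicting (11) and (12). Hence

$$N_S(s)\ge N+1>\frac{B^2\rho^2M^2}{8\cdot10^5\eta^2}.$$

If $4s\le K$, then $\bar s=s$ and $B\rho=4e^{-4}se^{K/s}$. Otherwise $B\rho=K$ and $K/4\le\bar s\le K$. Since $r\mapsto re^{K/r}$ decreases on $(0,K]$, we have $B\rho\ge4e^{-4}\bar se^{K/\bar s}$ in both cases. Finally, $16e^{-8}/(8\cdot10^5)>6\cdot10^{-9}$. $\square$

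## 6. The optimal trade-offs

Run Algorithm 1 with the budget $\bar s$, and note that $p_s\le3$. Theorems 1–4 then give the main result.

**Theorem 5**

The following estimates hold for every integer $s\ge1$, with absolute constants.

(i) If $0<\eta\le M/200$ and $\Delta\ge e^4\epsilon>0$, then
$$N_S(s)=\Theta\Big(\bar s^2\Big(\frac\Delta\epsilon\Big)^{2/\bar s}\frac{M^2}{\eta^2}\Big),\qquad\bar s=\min\{s,\lfloor\ln(\Delta/\epsilon)\rfloor\}.$$

(ii) If $0<\epsilon\le MR/17$, then
$$N_V(s)=\Theta\Big(\Big(\frac{MR}\epsilon\Big)^{2/(1-3^{-s})}\Big).$$

Table I lists the first cases.

Table I. Order of the number of tests with at most $s$ descent steps

| $s$ | Task S, in units of $M^2/\eta^2$ | Task V |
|---|---|---|
| 1 | $(\Delta/\epsilon)^2$ | $(MR/\epsilon)^3$ |
| 2 | $\Delta/\epsilon$ | $(MR/\epsilon)^{9/4}$ |
| 3 | $(\Delta/\epsilon)^{2/3}$ | $(MR/\epsilon)^{27/13}$ |

**Corollary 1**

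Under the assumptions of Theorem 5, $N_S(s)=O(\min_rN_S(r))$ if and only if $s=\Omega(\ln(\Delta/\epsilon))$. Likewise, $N_V(s)=O(\min_rN_V(r))$ if and only if $s\ge\log_3\ln(MR/\epsilon)-O(1)$.

*Proof*

By Theorem 5, the ratio $N_S(s)/\min_rN_S(r)$ has order $(e^\xi/\xi)^2$, where $\xi=\ln(\Delta/\epsilon)/\bar s\ge1$. It is bounded exactly when $\xi$ is bounded. The corresponding ratio for Task V has order $(MR/\epsilon)^{2/(3^s-1)}$. It is bounded exactly when $3^{-s}\ln(MR/\epsilon)$ is bounded. $\square$

**Remark 2**

(1) The bounds count tests. With an unfavorable index order, a failed test may still evaluate many components. Algorithms 1 and 2 accept any violating component, so a heuristic may be used to find one.

(2) The lower bounds use unconstrained problems with piecewise affine components, where $n$ and $m$ are proportional to the number of tests. They do not cover randomized methods, or fixed $n$ or $m$. The constant in Theorem 4 has not been optimized.

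## 7. Conclusions

We have determined, up to absolute constants, the dimension-free cost of limiting the descent steps of a deterministic partial bundle method on Lipschitz convex minimax problems. In the ranges of Theorem 5, the optimal order of tests for objective accuracy is attained with doubly logarithmically many descent steps. For the stopping criterion (2), logarithmically many are necessary and sufficient, and no descent criterion or index selection rule lowers this order. The corresponding trade-offs for randomized methods and in fixed dimension are not settled here.
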